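# On Cascade Source Coding with a Non-Degraded Side Information "Vending Machine": Cases in Which Partial Decoding Is Optimal

Claude

*Autonomous unpublished manuscript*

*Abstract*—A side information "vending machine" lets a decoder pay for the quality of its side information. Consider a three-node cascade whose first two nodes share a side information sequence and whose end node operates such a machine. Its rate-distortion-cost region is known when the output of the machine is degraded with respect to the shared sequence. For finite alphabets, we obtain a single-letter region for an arbitrary machine in two cases. In the first, the intermediate node losslessly recovers a function of the sources, possibly a constant, and the distortion at the end node is arbitrary. In the second, the end node losslessly recovers both sources and the distortion at the intermediate node is arbitrary. In both cases, and in the degraded one, we prove an exponential strong converse that allows adaptive actions. The first characterization extends to longer cascades with nested side information and, under positivity assumptions, to weighted sum-rates at small positive distortion. For a scalar Gaussian source with quadratic distortions and no actions, we find the entire region without any Markov condition.

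## I. INTRODUCTION

In the vending machine model of Permuter and Weissman [1], a decoder chooses an action $A$, pays for it, and receives side information whose law depends on $A$. Ahmadi, Simeone, Choudhuri and Mitra [2] placed such a machine at the end of the cascade in Fig. 1. Their main result [2, Proposition 5] gives the rate-distortion-cost region for machines of the form $p(z|y,a)$, and generalizes the action-free results of [3], [4]. The longer version [5] also treats adaptive actions in the sense of [6].

```
            R1               R2
(X,Y) -> Node 1 ----> Node 2 ----> Node 3 <---- Z
                      ^    |       |    |       ^
                      Y    X̂1      X̂2   A -> p(z|x,y,a)
```
Figure 1. The cascade. The machine may observe both sources.

A machine $p(z|y,a)$ tells Node 3 nothing about $X$ that Node 2 does not already know. It is then optimal for Node 2 to decode the whole description and bin it again. As noted in [4], this conclusion leans heavily on degradedness. The assumption excludes an end node that takes its own measurement of $X$.

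Less is known without it. Bounds for cascades with a better informed end node appear in [7], where $Y$ is not available at Node 1. The closest results concern successive refinement without actions. The bounds of Tian and Diggavi [8] assume ordered side information. For finite alphabets they meet when one decoder recovers the entire source, or when the two decoders recover nested functions of it. Timo, Oechtering and Wigger [9] prove converses for arbitrary side information when a decoder recovers a function of the source. They show these to be tight under a "conditionally less noisy" ordering.

### A. Contributions

We study the cascade with a general machine $p(z|x,y,a)$ and assume no ordering between $Y$ and $Z$.

Proposition 4 is the main result. It gives one single-letter region and proves it exact under any one of three conditions: Node 2 losslessly recovers a function of $(X,Y)$; Node 3 losslessly recovers $(X,Y)$; or the machine is degraded. The third case recovers [2, Proposition 5]. In all three we prove an exponential strong converse with adaptive actions. Propositions 7 and 8 extend the first case to small positive distortion, under positivity assumptions, and to longer cascades with nested side information. Proposition 9 removes the Markov assumption from the action-free quadratic Gaussian cascade of [4], for all distortion levels.

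The coding scheme combines the action layer of [1] with the layered binning of [7], [8], and our contribution lies in the converses. Like [9] and the secrecy converse of [10], they use the Csiszár–Körner–Marton telescoping identity [11]. We apply it twice, in such a way that the two auxiliary variables are nested and contain the action. Both rates are then expressed through the same variables, which is why no ordering is needed. The strong converse uses the change of measure method of Tyagi and Watanabe [12].

## II. CASCADE SOURCE CODING WITH A GENERAL VENDING MACHINE

We define the problem in Sec. II-A and state the main result in Sec. II-B. The two extensions follow in Sec. II-C and Sec. II-D.

### A. System Model

All alphabets in this section are finite. We write $S=(X,Y)$ and let $\mathcal S$ be the support of its pmf $p(s)$. The sequence $S^n$ is i.i.d. The problem is further specified by a channel $p(z|s,a)$, a cost $\Lambda:\mathcal A\to[0,\infty)$, and distortion measures $d_j:\mathcal S\times\hat{\mathcal X}_j\to[0,\infty)$ for $j=1,2$. Distortions that depend on $x$ alone, as in [2], are a special case.

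**Definition 1.** An $(n,R_1,R_2)$ code consists of encoders, action functions and decoders
$$M_1=g_1(S^n)\in[1,2^{nR_1}],\qquad M_2=g_2(M_1,Y^n)\in[1,2^{nR_2}],$$
$$A_i=\ell_i(M_2,Z^{i-1}),\qquad \hat X_1^n=h_1(M_1,Y^n),\qquad \hat X_2^n=h_2(M_2,Z^n).$$
It induces the pmf $P(s^n,z^n)=\prod_i p(s_i)p(z_i|s_i,a_i)$. The actions are *non-adaptive* if each $\ell_i$ depends on $M_2$ only. We set $\bar d_j=\frac1n\sum_i d_j(S_i,\hat X_{ji})$ and $\bar\Lambda=\frac1n\sum_i\Lambda(A_i)$.

**Definition 2.** A pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, some $(n,R_1,R_2)$ code has $\mathrm E[\bar d_j]\le D_j+\epsilon$ for $j=1,2$ and $\mathrm E[\bar\Lambda]\le\Gamma+\epsilon$. The closure of the set of achievable pairs is $\mathcal R(D_1,D_2,\Gamma)$.

### B. Rate-Distortion-Cost Region

**Definition 3.** The region $\mathcal R^*(D_1,D_2,\Gamma)$ consists of the pairs with
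$$R_1\ge I(S;\hat X_1,A,V|Y)+I(S;U|A,V,Z),\tag{1a}$$
$$R_2\ge I(S;A)+I(S;V,U|A,Z),\tag{1b}$$
for some pmf
$$p(s)\,p(\hat x_1,a,v,u|s)\,p(z|s,a)\tag{2}$$
and some function $f$ such that
$$\mathrm E[d_1(S,\hat X_1)]\le D_1,\quad \mathrm E[d_2(S,f(A,V,U,Z))]\le D_2,\quad \mathrm E[\Lambda(A)]\le\Gamma.\tag{3}$$

**Proposition 4.** *For every machine $p(z|x,y,a)$ we have $\mathcal R^*(D_1,D_2,\Gamma)\subseteq\mathcal R(D_1,D_2,\Gamma)$, with non-adaptive actions. It suffices to take $|\mathcal V|\le|\mathcal S|+4$ and $|\mathcal U|\le|\mathcal S|+2$. The two regions are equal if any one of the following conditions holds:*

- *(C1) $D_1=0$ and $d_1(s,\hat x)=1\{\hat x\ne t(s)\}$ for some function $t$;*
- *(C2) $D_2=0$ and $d_2(s,\hat x)=1\{\hat x\ne s\}$;*
- *(C3) $p(z|x,y,a)=p(z|y,a)$.*

*Under any of these conditions, for each $(R_1,R_2)\notin\mathcal R^*(D_1,D_2,\Gamma)$ there is a $\delta>0$ such that every $(n,R_1,R_2)$ code, for every $n$, satisfies*
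$$\Pr[\bar d_1\le D_1+\delta,\ \bar d_2\le D_2+\delta,\ \bar\Lambda\le\Gamma+\delta]\le2^{-n\delta}.\tag{4}$$

*Remark* 5. Condition (C1) places no restriction on the machine, on $d_2$ or on $D_2$. With $T=t(S)$, bound (1a) becomes
$$R_1\ge H(T|Y)+I(S;A,V|T,Y)+I(S;U|A,V,Z).$$
A constant $t$ describes a pure relay. Under (C3), the proof shows that $U$ can be absorbed into $V$. This gives the region of [2, Proposition 5], to which (4) adds a strong converse.

*Example* 6. Let $X=(B,C)$ and $Y=B$, where $B$ and $C$ are independent uniform $m$-bit words. Node 2 is a pure relay and Node 3 wants $X$ losslessly. Let $\mathcal A=\{0,1\}$, $\Lambda(a)=a$ and $0\le\Gamma\le1$. Action 1 returns $C$ with probability $1-e$, where $e>0$. In every other case the output is erased.

Choose $V=B$, $U=C$ and an independent $A\sim\mathrm{Bern}(\Gamma)$. This achieves $R_1=(1-\Gamma(1-e))m$ and $R_2=m+R_1$. With a constant $U$, as in the formula of [2], the erasures force $(A,V)$ to determine $X$, so that $R_1\ge m$. At $\Gamma=1$, that formula therefore loses a factor $1/e$, which can be arbitrarily large.

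The converse and the cardinality bounds are proved in Appendix A. For achievability, Node 2 decodes the layer $V$ and relays the bin index of the layer $U$ without decoding it. Rename $(A,V)$ as $V$ and $(A,V,U)$ as $U$. The variables are then *nested*, meaning that $A$ is a function of $V$ and $V$ is a function of $U$.

Fix $\tau>0$. Draw a codebook of sequences $A^n$ at rate $I(S;A)+\tau$. Superimpose codebooks of sequences $V^n$ at rate $I(S;V|A)+\tau$, and on these superimpose codebooks of sequences $U^n$ at rate $I(S;U|V)+\tau$. For each $V^n$ and each $y^n$, draw a codebook of sequences $\hat X_1^n$ at rate $I(S;\hat X_1|V,Y)+\tau$. Bin the indices of $V^n$ and $U^n$ independently at random, at rates $I(S;V|A,Z)+3\tau$ and $I(S;U|V,Z)+3\tau$ respectively. Node 1 selects the codewords one after another. By the covering lemma [13, Ch. 3], both $(S^n,U^n)$ and $(S^n,V^n,\hat X_1^n)$ are jointly typical with high probability.

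Nodes 1 and 2 can both list the codewords $V^n$ that are jointly typical with $Y^n$. The expected length of this list is at most $2^{n(I(S;V|Y)+3\tau)}$. By Markov's inequality, rate $I(S;V|Y)+4\tau$ suffices to send the position of the selected codeword in the list. Node 1 also sends the index of $\hat X_1^n$ and the bin index of $U^n$, which gives (1a). Node 2 sends the index of $A^n$ and both bin indices, which gives (1b).

Node 3 applies $A^n$ and obtains $Z^n$, which is jointly typical with $(S^n,U^n)$ with high probability. Given $A^n$, the sequence $Z^n$ is independent of the $V$-codebook attached to $A^n$. The expected number of its codewords that are typical with $Z^n$ is thus at most
$$2^{n(I(S;V|A)-I(Z;V|A)+2\tau)}=2^{n(I(S;V|A,Z)+2\tau)}.$$
Hence the bin index identifies $V^n$ with high probability. The same argument, given $V^n$, identifies $U^n$. Node 3 applies $f$ symbol by symbol, and (3) yields the distortions and the cost. Letting $\tau\to0$ completes the proof.

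### C. Small Positive Distortion at Node 2

Let $T=t(S)$ and $\hat{\mathcal X}_1=\mathcal T$. Let $d_1(s,\hat x)=d(t(s),\hat x)$, where $d(t,\hat x)=0$ if and only if $\hat x=t$. Denote by $R_{T|Y}(D_1)$ the conditional rate-distortion function of $T$ given $Y$. For $\mu>0$, let $L_\mu(D_1)$ be the minimum of $R_1+\mu R_2$ over $\mathcal R(D_1,D_2,\Gamma)$. Proposition 4 determines $L_\mu(0)$.

**Proposition 7.** *Suppose that all $p(z|s,a)$ and all $p(t,y)$ are positive, that $D_2>\mathrm E[\min_{\hat x}d_2(S,\hat x)]$, and that $\Gamma\ge\min_a\Lambda(a)$. For each $\mu>0$ there is a $\bar D>0$ such that*
$$L_\mu(D_1)=L_\mu(0)-H(T|Y)+R_{T|Y}(D_1)\quad\text{for }0\le D_1\le\bar D,\tag{5}$$
*and this minimum is attained in $\mathcal R^*(D_1,D_2,\Gamma)$.*

The threshold $\bar D$ may depend on $\mu$, $D_2$ and $\Gamma$. The proof is in Appendix B. Its last step is a backward channel argument of the kind used by Gray [14].

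### D. Longer Cascades

Consider $K+2$ nodes, with a link of rate $R_k$ from Node $k$ to Node $k+1$. Node 1 observes $S^n$. For $k=1,\dots,K$, Node $k+1$ observes $Y_k^n$ and must recover a function $T_k$ of $S$ with vanishing Hamming distortion. The side information is nested: $Y_1$ is a function of $S$, and $Y_{k+1}$ is a function of $Y_k$. The last node operates an arbitrary machine $p(z|s,a)$, possibly adaptively, under the constraints $D_2$ and $\Gamma$. Put $G_k=(Y_k,T_k,\dots,T_K)$.

**Proposition 8.** *The rate region of this cascade consists of the tuples with*
$$R_k\ge H(G_k|Y_k)+I(S;V_k|G_k)+I(S;U|V_k,Z),\quad k=1,\dots,K,\tag{6a}$$
$$R_{K+1}\ge I(S;A)+I(S;U|A,Z),\tag{6b}$$
*for some pmf $p(s)p(u|s)p(z|s,a)$ in which each of $A,V_K,\dots,V_1$ is a function of the next variable in the list $A,V_K,\dots,V_1,U$, and for some $f$ with $\mathrm E[d_2(S,f(U,Z))]\le D_2$ and $\mathrm E[\Lambda(A)]\le\Gamma$.*

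The converse is at the end of Appendix A. For achievability, superimpose codebooks in the order $A,V_K,\dots,V_1,U$. Bin each layer after $A$ at its rate given $Z$ and the earlier layers, as in Sec. II-B.

By induction, Node $k\le K$ knows $G_k^n$, the codewords up to $V_k^n$, and the bin indices of all later layers. It describes $G_k^n$ given $Y_k^n$, sends the position of $V_k^n$ among the codewords typical with $G_k^n$, and appends those bin indices. These three parts have the three rates in (6a). The last link carries the index of $A^n$ and all bin indices, and the last node decodes the layers in order.

## III. THE QUADRATIC GAUSSIAN CASCADE WITHOUT A MARKOV CONDITION

We now show that, for Gaussian variables and no actions, the same scheme is optimal at all distortion levels.

### A. System Model

Let $X$ be a scalar and let $Y$ and $Z$ be vectors. They are zero-mean and jointly Gaussian, with any nonsingular covariance matrix. There is a single action, and both nodes estimate $X$ under squared error. Codes and the region $\mathcal R(D_1,D_2)$ are defined as before. Put
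$$\sigma_0^2=\mathrm{Var}(X|Y,Z),\qquad\sigma_1^2=\mathrm{Var}(X|Y),\qquad\sigma_2^2=\mathrm{Var}(X|Z),$$
$$\kappa=\sigma_1^2/\sigma_0^2,\qquad\rho=\sqrt{1-\sigma_0^2/\sigma_2^2}.$$
We take $0<D_j\le\sigma_j^2$, since distortion $\sigma_j^2$ requires no communication.

### B. Rate-Distortion Region

**Proposition 9.** *In this model, $(R_1,R_2)\in\mathcal R(D_1,D_2)$ if and only if $r:=2^{2R_2}D_2/\sigma_2^2-1\ge0$ and*
$$R_1\ge\min_{q\ge q_1}\left\{\frac12\log(1+\kappa q)+\frac12\log^+\frac{\sigma_0^2}{D_2\,\pi(q)}\right\},\tag{7}$$
*where $q_1=\sigma_0^2(1/D_1-1/\sigma_1^2)$ and*
$$\pi(q)=1+q-\frac{[(\rho-\sqrt{qr})^+]^2}{1+r}.$$

*Remark* 10. The chain $X-Y-Z$ assumed in [4] is the case $\kappa=1$. Suppose instead that $\kappa>1$, $\rho>0$, $r>0$, $D_1=\sigma_1^2$ and $\sigma_0^2/D_2>1+\rho^2/r$. The expression in (7) then decreases at $q=0$ and increases for $q>\rho^2/r$. Both of its terms are therefore positive at the minimum, so the scheme uses both a decoded and a relayed layer.

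The converse is in Appendix C. Both parts of the proof use the following coordinates. Scale $X$ so that $\sigma_0=1$. Transform $Y$ linearly and invertibly into $(Y_0,Y')$, with $Y_0$ scalar, so that $\mathrm E[X|Y,Z]-\rho Y_0$ is a function of $Z$, $\mathrm{Var}(Y_0|Z)=1/(1-\rho^2)$, and $Y'$ is independent of $Y_0$ given $Z$. Given $Z$, the pair $(X,Y_0)$ is then independent of $Y'$ and has inverse covariance matrix $\left(\begin{smallmatrix}1&-\rho\\-\rho&1\end{smallmatrix}\right)$.

Let $r'=r$ if $qr\le\rho^2$, and $r'=\rho^2/q$ otherwise. With $N$ an independent standard Gaussian, define
$$V^*=\sqrt q\,X+\sqrt{r'}\,Y_0+N.\tag{8}$$
Direct calculation gives
$$I(S;V^*|Y)=\tfrac12\log(1+\kappa q),\quad I(S;V^*|X,Z)=\tfrac12\log(1+r'),\quad\mathrm{Var}(X|V^*,Z)=1/\pi(q).\tag{9}$$

For achievability, take $\hat X_1=\mathrm E[X|V^*,Y]$. Its distortion is $(q+1/\kappa)^{-1}\le D_1$. If $\pi(q)\le1/D_2$, take $V=V^*$ and $U=\sqrt{1/D_2-\pi(q)}\,X+N'$, with $N'$ another independent standard Gaussian. Otherwise, take $U$ constant and let $V$ be a noisier version of $V^*$ with $\mathrm{Var}(X|V,Z)=D_2$.

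In both cases the right side of (1a) is at most the expression in (7). The right side of (1b) equals
$$I(X;V,U|Z)+I(S;V,U|X,Z)\le\tfrac12\log(\sigma_2^2/D_2)+\tfrac12\log(1+r)=R_2.$$
The inner bound of Proposition 4 carries over to these Gaussian test channels by the usual quantization argument [13, Ch. 3], [15].

## IV. CONCLUDING REMARKS

When the end node can measure the source itself, the intermediate node should in general decode only part of the description that it carries. We have shown that two layers suffice under each of (C1)–(C3), in the small-distortion regime of Proposition 7, and in the Gaussian model. For finite alphabets with a non-degraded machine and unrestricted distortions at both nodes, we prove only that $\mathcal R^*$ is an inner bound. The cascade-broadcast model of [2] is not treated here.

## APPENDIX A: CONVERSE PROOFS FOR PROPOSITIONS 4 AND 8

We prove the following claim under each of (C1)–(C3). Suppose that for every $\delta>0$ there are an $(n,R_1,R_2)$ code, of some length $n$, and a pmf $\tilde P$ on $\mathcal S^n\times\mathcal Z^n$ such that
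$$D(\tilde P\|P)\le n\delta,\qquad\mathrm E_{\tilde P}[\bar d_j]\le D_j+\delta,\qquad\mathrm E_{\tilde P}[\bar\Lambda]\le\Gamma+\delta.\tag{10}$$
Then $(R_1,R_2)\in\mathcal R^*$.

Taking $\tilde P=P$ gives $\mathcal R\subseteq\mathcal R^*$, because the cardinality bounds make $\mathcal R^*$ closed. If (4) fails for every $\delta$, conditioning $P$ on the event in (4) gives (10). The claim therefore also proves (4).

### A. Three Inequalities

All quantities are computed under $\tilde P$. The messages, actions and estimates remain the same functions of $(S^n,Z^n)$. Let $Q$ be uniform on $[1,n]$ and independent of everything else. Write $S=S_Q$, and likewise for the other sequences.

For any function $G$ of $S$, data processing gives
$$n\delta\ge D(\tilde P_{G^n}\|P_{G^n})=[nH(G)-H(G^n)]+nD(\tilde P_G\|p_G).$$
Both terms on the right are nonnegative, so
$$n(H(G)-\delta)\le H(G^n)\le nH(G),\qquad D(\tilde P_S\|p_S)\le\delta.\tag{11}$$
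Let $c=\mathrm E[-\log p(Z|S,A)]$, which is finite. The quantity $nc-H(Z^n|S^n)$ is the conditional divergence of $Z^n$ given $S^n$. Hence
$$H(Z^n|S^n)\ge n(c-\delta).\tag{12}$$

For nested $A,V,U$, define
$$J=I(S;U|V)-I(Z;U|V),\qquad F=I(S;U)-I(Z;U|A),$$
$$\eta=[c-H(Z|S,U)]+I(S;\hat X_2|U,Z).$$
The bracket is the conditional divergence between the law of $Z$ given $(S,U)$ and $p(z|s,a)$, so it is nonnegative. When it vanishes,
$$J=I(S;U|V,Z),\qquad F=I(S;A)+I(S;U|A,Z).\tag{13}$$

**Lemma 11.** *Assume $D(\tilde P\|P)\le n\delta$. Let $M$ be a function of $S^n$ that determines $M_2$, and let $G$ be a function of $S$. Put*
$$V=(Q,M,Z^{Q-1},G_{Q+1}^n),\qquad U=(Q,M,Z^{Q-1},S_{Q+1}^n).$$
*Then $A,V,U$ are nested, and*
$$H(M|G^n)\ge n(I(S;V|G)+J-\delta),\tag{14a}$$
$$H(M)\ge n(F-\delta),\tag{14b}$$
$$\eta\le\delta.\tag{14c}$$

*Proof.* Nesting holds because $A_i=\ell_i(M_2,Z^{i-1})$. With $V_i=(M,Z^{i-1},G_{i+1}^n)$, the chain rule gives
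$$H(Z^{i-1},G_i^n|M)-H(Z^i,G_{i+1}^n|M)=H(G_i|V_i)-H(Z_i|V_i).$$
Summing over $i$, and repeating the argument with $S$ in place of $G$, we obtain
$$H(G^n|M)-H(Z^n|M)=n[H(G|V)-H(Z|V)],\tag{15a}$$
$$H(S^n|M)-H(Z^n|M)=n[H(S|U)-H(Z|U)].\tag{15b}$$
These identities require no independence. We now have
$$\begin{aligned}
H(M|G^n)&\overset{(a)}=H(S^n)-H(G^n)-H(S^n|M)+H(G^n|M)\\
&\overset{(b)}\ge n[I(S;U)-I(G;V)-I(Z;U|V)-\delta]\\
&\overset{(c)}=n[I(S;V|G)+J-\delta],
\end{aligned}$$
where (a) holds because $M$ and $G^n$ are functions of $S^n$; (b) uses (11) and (15); and (c) uses $I(S;U)=I(G;V)+I(S;V|G)+I(S;U|V)$. This is (14a).

Next, since $(M_2,Z^{i-1})$ determines $A_i$,
$$H(Z^n|M)\le H(Z^n|M_2)\le nH(Z|A).\tag{16}$$
Substituting (11), (15b) and (16) into $H(M)=H(S^n)-H(S^n|M)$ gives (14b).

Finally,
$$\begin{aligned}
n(c-\delta)&\overset{(a)}\le H(S^n|M,Z^n)+H(Z^n|M)-H(S^n|M)\\
&\overset{(b)}\le n[H(S|U,Z,\hat X_2)+H(Z|U)-H(S|U)]\\
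&=n[H(Z|S,U)-I(S;\hat X_2|U,Z)],
\end{aligned}$$
where (a) is (12), since $H(Z^n|S^n)=H(Z^n|S^n,M)$; and (b) uses (15b), the expansion $H(S^n|M,Z^n)=\sum_iH(S_i|M,Z^n,S_{i+1}^n)$, and the fact that $(M,Z^n)$ determines $\hat X_{2i}$. This is (14c). ∎

### B. The Three Conditions

Below, $o(1)$ denotes a term that vanishes with $\delta$, uniformly in $n$ and in the code. In each case we construct nested variables that meet the distortion and cost constraints within $\delta$ and satisfy
$$R_1\ge I(S;\hat X_1,V|Y)+J-o(1),\qquad R_2\ge F-o(1),\qquad\eta\le\delta.\tag{17}$$
Every case starts from $nR_1\ge H(M_1|Y^n)\ge H(M_2,\hat X_1^n|Y^n)$.

*Condition (C1).* Apply Lemma 11 with $M=M_2$ and $G=(T,Y)$. The last two parts of (17) are (14b) and (14c). For the first part,
$$\begin{aligned}
nR_1&\ge H(M_2,T^n|Y^n)-H(T^n|\hat X_1^n)\\
&\overset{(a)}\ge H(G^n)-H(Y^n)+H(M_2|G^n)-n\,o(1)\\
&\overset{(b)}\ge n[H(T|Y)+I(S;V|T,Y)+J-o(1)],
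\end{aligned}$$
where (a) uses $H(T^n|\hat X_1^n)\le nH(T|\hat X_1)$ and Fano's inequality; and (b) uses (11) and (14a). Replacing $\hat X_1$ by $T$ gives (17).

*Condition (C2).* Apply Lemma 11 with $M=(M_2,\hat X_1^n)$ and $G=Y$. Now $V$ determines $\hat X_1$, so (14a) and (14c) give the first and third parts of (17). For the second part,
$$\begin{aligned}
nR_2&\ge H(S^n)-H(S^n|M_2,Z^n)-H(Z^n|M_2)+H(Z^n|S^n)\\
&\overset{(a)}\ge n[H(S)-H(Z|A)+c-o(1)]\overset{(b)}\ge n[F-o(1)],
\end{aligned}$$
where the right side of the first line equals $H(M_2)$; (a) uses Fano's inequality, (11), (12) and (16); and (b) uses $c\ge H(Z|S,U)$ and the identity $F=H(S)-H(Z|A)+H(Z|S,U)-H(S|U,Z)$.

*Condition (C3).* Let $U$ be given by Lemma 11 with $M=M_2$, so that the last two parts of (17) hold. Let $V'$ and $U'$ be given by the lemma with $M=(M_2,\hat X_1^n)$ and $G=Y$. Then
$$\begin{aligned}
R_1+\delta&\ge I(S;V'|Y)+I(S;U'|V')-I(Z;U'|V')\\
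&\overset{(a)}\ge I(S;U'|Y)-I(Z;U'|V',Y)\\
&\overset{(b)}\ge I(S;\hat X_1,U|Y)-\delta,
\end{aligned}$$
where (a) uses $I(Z;U'|V')\le I(Y;U'|V')+I(Z;U'|V',Y)$. For (b), note that $U'$ determines $(\hat X_1,U)$, and that (C3) and (14c) give
$$I(Z;U'|V',Y)\le H(Z|A,Y)-H(Z|S,U')\le c-H(Z|S,U')\le\delta.$$
Setting $V=U$, so that $J=0$, gives (17).

### C. Passage to the Limit

The variable $\hat X_1$ enters only through the law of $(S,V,\hat X_1)$. We may therefore make it conditionally independent of the other variables given $(S,V)$.

We next use Carathéodory's theorem twice. For each $v$, reweight the values of $U$ that map to $v$. In doing so, preserve the conditional law of $(S,Z,\hat X_2)$ and each of the finitely many entropies conditioned on $U$ that occur in (17). Then, for each $a$, reweight the values of $V$ that map to $a$. Here preserve the conditional law of $(S,Z,\hat X_1,\hat X_2)$ and each entropy in (17) that is conditioned on $V$ or on $U$. The quantities in (17), the law of $S$, the distortions and the cost are unchanged. The alphabet sizes are now bounded independently of $n$ and $\delta$.

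Let $\delta\to0$ along a sequence on which the joint pmfs converge. All these pmfs vanish wherever $p(z|s,a)=0$, so $c$ converges too. In the limit, $S\sim p(s)$ by (11), and $\eta=0$. The limit thus factorizes as in (2), and $S-(U,Z)-\hat X_2$ is a Markov chain. By this chain, $\hat X_2$ can be replaced by a function $f(U,Z)$ without increasing the distortion. Now (13) and (17) give (1), which proves the claim.

For the cardinality bounds, start from any pmf (2), again with $\hat X_1$ generated from $(S,A,V)$. For each $(a,v)$, preserve $p(s|a,v)$ and the conditional values of $H(S|A,V,U,Z)$ and $\mathrm E[d_2]$. These are $|\mathcal S|+1$ numbers, so $|\mathcal S|+2$ values of $U$ suffice. For each $a$, preserve $p(s|a)$ and the conditional values of both distortions, of $H(S|A,V,U,Z)$, and of $I(S;U|A,V,Z)-H(S|\hat X_1,A,V,Y)$. These are $|\mathcal S|+3$ numbers, so $|\mathcal S|+4$ values of $V$ suffice. ∎

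### D. Longer Cascades

Take $\tilde P=P$. Let $M$ be the message on the last link, which plays the role of $M_2$. Apply Lemma 11 with $\delta=0$ and $G=G_k$, and call the resulting variable $V_k$. The variable $U$ is the same for all $k$. Since $G_{k+1}$ is a function of $G_k$, the list $A,V_K,\dots,V_1,U$ is nested.

The message on link $k$, together with $Y_k^n$, determines $M$ and the estimates of $T_k^n,\dots,T_K^n$. Fano's inequality therefore gives
$$nR_k\ge nH(G_k|Y_k)+H(M|G_k^n)-n\,o(1),$$
where $o(1)$ now vanishes with the Hamming distortions. Lemma 11 and (13) give (6) up to this term, with $\eta=0$. Reducing the alphabets one layer at a time and passing to the limit as above completes the proof. ∎

## APPENDIX B: PROOF OF PROPOSITION 7

Let $G=(T,Y)$. Consider nested variables with law $p(s)p(u|s)p(z|s,a)$ that meet the constraints $D_2$ and $\Gamma$. Let $L$ be the minimum, over these, of
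$$I(S;V|G)+J+\mu F=(1+\mu)I(S;U)-I(G;V)-I(Z;U|V)-\mu I(Z;U|A).\tag{18}$$
By the alphabet reduction in Appendix A, the minimum is attained and is lower semicontinuous in $(D_2,\Gamma)$.

For a code that meets the constraints within $\epsilon$,
$$nR_1\ge I(M_1;T^n|Y^n)+H(M_1|G^n)\ge nR_{T|Y}(D_1+\epsilon)+H(M_2|G^n).$$
Lemma 11 with $\tilde P=P$ and $M=M_2$ then gives $L_\mu(D_1)\ge R_{T|Y}(D_1)+L$ for every $D_1$. It suffices to attain this bound in $\mathcal R^*$ for all small $D_1\ge0$, since (5) then follows from $R_{T|Y}(0)=H(T|Y)$.

We first show that a minimizer of (18) has full support, once unused values of $U$ and $V$ are deleted. Replace $p(s,u)$ by $(1-\epsilon)p(s,u)+\epsilon p(s)p(u)$. Both marginals, and hence the cost, are unchanged. Define
$$\alpha=\sum_{p(s,u)=0}p(s)p(u),\qquad\beta=\sum_{p(g,v)=0}p(g)p(v).$$
We have $\beta\le\alpha$, because $G$ is a function of $S$ and $V$ is a function of $U$.

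Up to $O(\epsilon)$, the perturbation lowers $I(S;U)$ by $\alpha\epsilon\log(1/\epsilon)$ and lowers $I(G;V)$ by $\beta\epsilon\log(1/\epsilon)$. The terms involving $Z$ change by $O(\epsilon)$, because every $p(u,z)$ is positive. The distortion at Node 3 rises by at most $O(\epsilon)$. To restore it, time-share a fraction $O(\epsilon)$ with the choice $U=S$ and a cheapest action, including the time-sharing variable in $V$. This works by the assumptions on $D_2$ and $\Gamma$. It adds at most $O(\epsilon)$ to (18), since every term is averaged except $-\mu H(Z|A)$, which is at most its average.

In total, (18) changes by at most
$$-[(1+\mu)\alpha-\beta]\,\epsilon\log(1/\epsilon)+O(\epsilon).$$
Minimality forces $\alpha=0$. Hence $p(t|v,y)>0$ for all $t,v,y$.

Now let $W$ attain $R_{T|Y}(D_1)$, and let $B_y$ be the stochastic matrix with entries $B_y(w,t)=p(t|w,y)$. As $D_1\to0$ we have $\Pr[W\ne T]\to0$, so $B_y$ tends to the identity. For small $D_1$, each row vector
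$$\lambda_{v,y}=p_{T|V,Y}(\cdot|v,y)B_y^{-1}$$
is therefore a pmf. The law $p(v,y)\lambda_{v,y}(w)B_y(w,t)$ has the given $(V,Y,T)$-marginal. Since $B_y$ is invertible, it also has the given $(Y,W,T)$-marginal. Under this law, $V-(W,Y)-T$ is a Markov chain.

Generate $\hat X_1=W$ from $(V,Y,T)$ according to this law. Then
$$I(S;W,V|Y)=I(T;W,V|Y)+I(S;W,V|G)=R_{T|Y}(D_1)+I(S;V|G).$$
By (1) and (13), the weighted sum-rate equals $R_{T|Y}(D_1)+L$. ∎

## APPENDIX C: CONVERSE PROOF FOR PROPOSITION 9

Information is measured in nats in this appendix. We first prove an extremal inequality by a monotone path argument, a method used in [16], [17]. We then combine it with an artificial noisy observation of $X$, a device that goes back to Ozarow [18].

### A. An Extremal Inequality

Let $M$ be a finite-valued function of $S^n$, and let $V^*=v^{\mathsf T}S+N$. By an *observation* $O$ we mean a linear function of $S$ plus independent, possibly degenerate, Gaussian noise. The sequence $O^n$ is generated memorylessly from $S^n$. Set
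$$\Delta_O=\mathrm{Cov}(S|V^*,O),\qquad\phi_O=\tfrac1nH(M|O^n)-I(S;V^*|O).$$

**Lemma 12.** *Let three observations, indexed $0,1,2$, satisfy $\Delta_2\preceq\Delta_0$ and*
$$\theta(\Delta_0-\Delta_1)=\alpha\Delta_1+\beta\Delta_2-\Psi,$$
*where $\theta,\alpha,\beta\ge0$, $\Psi\succeq0$ and $\Psi v=0$. Then $\theta(\phi_0-\phi_1)\le\alpha\phi_1+\beta\phi_2$.*

*Proof.* Choose coordinates in which $\mathrm{Cov}(S|V^*)=I$, so that $\mathrm{Cov}(S)^{-1}=I-vv^{\mathsf T}$. For an observation with matrix $\Delta$, the posterior mean under the prior $\mathcal N(0,I)$ is a sufficient statistic. Given $S$, it has law $\mathcal N((I-\Delta)S,\Delta-\Delta^2)$. The observation is thus equivalent to
$$O_\Delta=(I-\Delta)^{1/2}S+\Delta^{1/2}N',$$
with $N'$ standard Gaussian. So $\phi$ is a function of $\Delta$ on $0\preceq\Delta\preceq I$, and $\phi(0)=0$.

This function is continuous. Indeed, $\mathrm{Cov}(O_\Delta)\succeq I$, which gives continuity of $I(S;V^*|O_\Delta)$. After whitening $O_\Delta$, the pair $(S,O_\Delta)$ has the law of $(C_\Delta W+C'_\Delta W',W)$. Here $W$ and $W'$ are independent standard Gaussian vectors, and the two matrices are continuous in $\Delta$. The law of the first component does not depend on $\Delta$. Approximating the indicator of $\{M=m\}$ in $L^1$ by bounded continuous functions shows that $\Pr[M=m|W^n]$ is $L^1$-continuous in $\Delta$. Hence $H(M|O_\Delta^n)$ is continuous.

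For $0\prec\Delta\prec I$, the observation is equivalent to $B^{1/2}S+N'$ with $B=\Delta^{-1}-I$. The chain rule gives
$$\phi(\Delta)=\text{const}+\tfrac1nI(S^n;O_\Delta^n|M)+\tfrac12\ln\det\Delta.$$
For any input with finite second moments, the mutual information across a Gaussian channel with precision matrix $B$ has differential $\frac12\mathrm{tr}(E\,dB)$, where $E$ is the MMSE matrix [19]. Applying this to $S^n$ given each value of $M$ yields
$$d\phi=\tfrac12\mathrm{tr}(\Theta(\Delta)\,d\Delta),\qquad\Theta(\Delta)=\Delta^{-1}-\Delta^{-1}E_\Delta\Delta^{-1},$$
where $E_\Delta=\frac1n\sum_i\mathrm E[\mathrm{Cov}(S_i|M,O_\Delta^n)]$. We need two properties of $\Theta$.

First,
$$\Delta'\preceq\Delta\quad\Longrightarrow\quad\Theta(\Delta')\succeq\Theta(\Delta).\tag{19}$$
To see this, put $C=\Delta'^{-1}-\Delta^{-1}$. Then $O_{\Delta'}$ is equivalent to $(O_\Delta,\,C^{1/2}S+N'')$, with $N''$ a further independent standard Gaussian vector. Let $\hat S_i=\mathrm E[S_i|M,O_\Delta^n]$. The estimator $\Delta'(\Delta^{-1}\hat S_i+CS_i+C^{1/2}N_i'')$ has error $\Delta'(\Delta^{-1}(\hat S_i-S_i)+C^{1/2}N_i'')$. Therefore $E_{\Delta'}\preceq\Delta'(\Delta^{-1}E_\Delta\Delta^{-1}+C)\Delta'$, which is (19).

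Second, $E_\Delta\preceq\mathrm{Cov}(S|O_\Delta)=(\Delta^{-1}-vv^{\mathsf T})^{-1}$. If $w^{\mathsf T}v=0$, then $\Delta^{-1}w=(\Delta^{-1}-vv^{\mathsf T})w$, and so $w^{\mathsf T}\Theta(\Delta)w\ge0$. It follows that
$$\mathrm{tr}(\Theta(\Delta)\Psi)\ge0.\tag{20}$$

Write $[\Delta]=\epsilon I+(1-2\epsilon)\Delta$ for small $\epsilon>0$, and let $\Delta(t)=t\Delta_0+(1-t)\Delta_1$. Then
$$\begin{aligned}
\theta\big(\phi([\Delta_0])-\phi([\Delta_1])\big)&=\frac{1-2\epsilon}2\int_0^1\mathrm{tr}\big(\Theta([\Delta(t)])(\alpha\Delta_1+\beta\Delta_2-\Psi)\big)\,dt\\
&\overset{(a)}\le\frac{1-2\epsilon}2\int_0^1\mathrm{tr}\big(\alpha\Theta([(1-t)\Delta_1])\Delta_1+\beta\Theta([t\Delta_2])\Delta_2\big)\,dt\\
&=\alpha\big(\phi([\Delta_1])-\phi([0])\big)+\beta\big(\phi([\Delta_2])-\phi([0])\big),
\end{aligned}$$
where (a) uses (19), (20), $\Delta(t)\succeq(1-t)\Delta_1$ and $\Delta(t)\succeq t\Delta_2$. Letting $\epsilon\to0$ proves the lemma. ∎

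### B. Proof of the Converse

Use the coordinates of Sec. III-B. The conditions of Proposition 9 are preserved under limits in $(R_1,R_2,D_1,D_2)$. We may therefore assume that the code has distortions at most $D_1$ and $D_2$. The Gaussian maximum entropy bound gives
$$\tfrac1nI(M_2;X^n|Z^n)\ge\tfrac12\ln\frac{\sigma_2^2}{D_2},\qquad\text{hence}\qquad\tfrac1nH(M_2|X^n,Z^n)\le\tfrac12\ln(1+r).\tag{21}$$
In particular $r\ge0$. By increasing $R_2$ slightly, we may assume $r>0$.

If $\pi(q_1)\ge1/D_2$, then (7) is the standard bound $R_1\ge\frac12\ln(\sigma_1^2/D_1)$. Otherwise, let $q_2>q_1$ solve $\pi(q_2)=1/D_2$. A solution exists because $\pi$ is continuous, strictly increasing and unbounded. The minimum in (7) is attained at some $q\in[q_1,q_2]$, which we now fix. On this interval the objective is
$$\Phi(q)=\tfrac12\ln\frac{1+\kappa q}{D_2\pi(q)}.$$

Define $V^*$ by (8), and put $b=(\rho-\sqrt{qr'})/(1+r')\ge0$. If $b=0$, then $\pi'(q)=1$. If $b>0$, then $r'=r$. In that case also $q>0$, since $\Phi$ would otherwise have slope $-\infty$ at its minimizer $q=0$, and we have $\pi'(q)=1+b\sqrt{r/q}$.

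Let $\omega=\pi'(q)/\pi(q)$ and $\nu=\kappa/(1+\kappa q)$, so that $2\Phi'(q)=\nu-\omega$. We choose $\theta\in(0,1]$ and $\kappa'\in(0,\kappa]$ with
$$\theta\omega=\frac{\kappa'}{1+\kappa'q}.\tag{22}$$
If $\omega\ge\nu$, take $\kappa'=\kappa$. If $\omega<\nu$, take $\theta=1$. Since $q$ minimizes $\Phi$ on $[q_1,q_2]$,
$$\theta<1\ \Rightarrow\ q=q_2,\qquad\kappa'<\kappa\ \Rightarrow\ q=q_1.\tag{23}$$

Let $G$ be $X$ plus independent Gaussian noise of variance $\gamma$, where $1/\gamma=1/\kappa'-1/\kappa$. Take $G$ constant if $\kappa'=\kappa$. Then $\mathrm{Var}(X|G,Y)=\kappa'$, and
$$\begin{aligned}
R_1&\ge\tfrac1nI(M_1;G^n|Y^n)+\tfrac1nH(M_1|G^n,Y^n)\\
&\overset{(a)}\ge\tfrac12\ln\frac{1+\kappa q_1}{1+\kappa'q_1}+\tfrac1nH(M_2|G^n,Y^n).
\end{aligned}\tag{24}$$
In (a), the second term uses that $(M_1,Y^n)$ determines $M_2$. The first term is zero if $\kappa'=\kappa$. Otherwise it follows because $\hat X_1^n$ estimates $G^n$ with mean squared error at most $D_1+\gamma$, and $(\kappa+\gamma)/(D_1+\gamma)=(1+\kappa q_1)/(1+\kappa'q_1)$.

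We apply Lemma 12 to $M=M_2$ and the observations $O_0=Z$, $O_1=(G,Y)$ and $O_2=(X,Z)$. Their matrices are block diagonal with respect to $(X,Y_0)$ and $Y'$. On the first block,
$$\Delta_1=\begin{pmatrix}\theta\omega&0\\0&0\end{pmatrix},\qquad\Delta_2=\begin{pmatrix}0&0\\0&\frac1{1+r'}\end{pmatrix},\qquad\Delta_0-\Delta_2=\frac1{\pi(q)}\begin{pmatrix}1&b\\b&b^2\end{pmatrix},$$
where the first formula uses (22). On the second block, $\Delta_1=0$ and $\Delta_0=\Delta_2$.

Put $\Psi=\Delta_1+\mu\Delta_2-\theta(\Delta_0-\Delta_2)$, with $\mu$ chosen as follows. If $b=0$, take $\mu=0$, so that $\Psi=0$. If $b>0$, take $\mu=(1+r)\theta b(b+\sqrt{q/r})/\pi(q)$. The first block of $\Psi$ is then
$$\frac{\theta b}{\pi(q)}\begin{pmatrix}\sqrt{r/q}&-1\\-1&\sqrt{q/r}\end{pmatrix},$$
and its second block is $\mu\,\mathrm{Cov}(Y'|Z)$. In both cases $\Psi\succeq0$, and $\Psi v=0$ for $v=(\sqrt q,\sqrt{r'},0)$.

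Lemma 12 with $\alpha=1-\theta$ and $\beta=\theta+\mu$ now gives
$$\phi_1\ge\theta(\phi_0-\phi_2)-\mu\phi_2.$$
Since $\mu>0$ only if $r'=r$, relations (9) and (21) give $\mu\phi_2\le0$. They also give
$$\phi_0-\phi_2=\tfrac1nI(M_2;X^n|Z^n)-I(V^*;X|Z)\ge\tfrac12\ln\frac1{D_2\pi(q)}.$$
Finally, $I(S;V^*|G,Y)=\frac12\ln(1+\kappa'q)$. Substituting these bounds into (24), we obtain
$$R_1\ge\frac12\ln\frac{(1+\kappa q_1)(1+\kappa'q)}{1+\kappa'q_1}+\frac\theta2\ln\frac1{D_2\pi(q)}=\Phi(q),$$
where the equality follows from (23). This is (7). ∎
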